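# A Short Proof of the Asymptotic Properties of the Doubly Robust Risk Estimator under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Morrison, Gatsonis, Dahabreh, Li, and Steingrimsson, which concerns a doubly robust estimator of the risk of a prediction model in a target population. The proof computes one conditional expectation and inserts one test function into the definition of a Donsker class. It invokes no empirical process theorem, makes no case distinction, and gives the remainder exactly. Consistency and the asymptotic representation follow under the original assumptions. The bound printed for the remainder is false as stated. We prove its corrected form and show by examples that each of three corrections is needed.

## 1 Introduction

Prediction models are often used in a target population whose covariate distribution differs from that of the source population supplying the outcomes [1]. The target population risk can then be estimated by reweighting the source losses [2, 3]. Morrison et al. [4] added a regression model for the loss, obtaining an augmented weighting estimator of the type introduced in [5]. Their main result (Theorem 3) says that the estimator is consistent when either nuisance model is correct, and gives an asymptotic representation whose remainder is controlled by the product of the nuisance errors. A theorem of the same form for meta-analysis appears in [6].

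The proof in [4] computes the mean of the estimating function three times: once for each correct model and once for the remainder. It handles the empirical process term by citation. Later results for related estimators [7, 8] fit the nuisance models on an independent sample, so they do not cover the Donsker setting of [4].

The shortest route we know in that setting follows the usual template [9] and combines three results:

- the product formula for the bias ([10]; [11, Chapters 12–13]);
- a lemma on empirical processes at estimated functions [12, Lemma 19.24], proved by applying Slutsky's lemma and the continuous mapping theorem on a product of function spaces;
- a linearization of a ratio, as in [13, Lemma EC.1], because the target sample size is random.

In this paper, we reduce that argument to one identity and one inequality. The identity is the product formula with the normalizing constant left free, which removes the ratio step. The inequality replaces the lemma and needs only the definition of a Donsker class. Consistency is then read off from the representation. Both underlying ideas are classical: the product formula belongs to the literature just cited, and the inequality is a one-point version of the standard passage from weak convergence to asymptotic equicontinuity [14, Section 1.5]. Our contribution is the shorter proof (Appendix A), together with a correction of the remainder bound and examples showing that the correction is forced. All references to [4] concern its October 2022 arXiv version.

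## 2 Identification of the risk in the target population

### 2.1 Setup and notation

Let $X$ denote covariates, $Y$ an outcome, and $D$ a population indicator, with $D=1$ for the source and $D=0$ for the target. As in the proofs of [4], we observe $(X_i,D_i,D_iY_i)$ for $n$ independent draws from the law $P$ induced by the sampling design. Appendix B treats fixed sample sizes.

Write $L=L(Y,g(X^*))$ for the loss of a fixed prediction model $g$ that uses a subvector $X^*$ of $X$. Define
$$
\psi=\mathrm E[L\mid D=0],\quad h(X)=\mathrm E[L\mid X,D=1],\quad p(X)=\Pr[D=1\mid X],\quad \tau_0=\Pr[D=0].
$$
We take $0<\tau_0<1$, and the expectations defining $\psi$ and $h$ are understood to converge absolutely. We usually omit the argument $X$.

For a function $f$ of one observation, let $Pf=\int f\,dP$ and $\|f\|=(Pf^2)^{1/2}$. If $f$ is estimated, it is held fixed in these integrals. Let $\mathbb P_nf$ be the sample mean and $\mathbb G_nf=\sqrt n(\mathbb P_nf-Pf)$. Probabilities and expectations over the sample are outer ones when measurability requires it.

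### 2.2 Identification analysis

**Identifiability conditions:** We assume throughout the two conditions of [4]. For almost every $x$ in the target population:

- **A1.** The law of $Y$ given $X=x$ is the same in both populations.
- **A2.** $p(x)>0$.

**Identification:** These conditions give $\mathrm E[(1-D)L\mid X]=(1-p)h$. Taking expectations,
$$
\tau_0\psi=P[(1-p)h]. \tag{1}
$$

## 3 Estimation of the risk in the target population

### 3.1 The doubly robust estimator

For functions $p'$ and $h'$ of $X$, with $0<p'\le1$, and a number $\tau>0$, put
$$
H(p',h',\tau)=\frac1\tau\left[(1-D)h'+\frac{D(1-p')}{p'}(L-h')\right].
$$
Let $\widehat p$ and $\widehat h$ be estimators with limits $p^*$ and $h^*$, and let $\widehat\tau=\mathbb P_n(1-D)$. Abbreviate $\widehat H=H(\widehat p,\widehat h,\widehat\tau)$ and $H^*=H(p^*,h^*,\tau_0)$. The estimator of [4] is
$$
\widehat\psi_{DR}=\mathbb P_n\widehat H .
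$$

### 3.2 Asymptotic properties

We use the definition of a Donsker class in [15], the reference that [4] gives for it. Let $\ell^\infty(\mathcal F)$ be the space of bounded real functions on $\mathcal F$ with the supremum norm. A class $\mathcal F$ of square-integrable functions is *Donsker* if
$$
\mathrm E[\omega(\mathbb G_n)]\longrightarrow \mathrm E[\omega(\mathbb G)]\quad\text{for every bounded continuous }\omega:\ell^\infty(\mathcal F)\to\mathbb R, \tag{2}
$$
where $\mathbb G$ is a Gaussian process whose paths are bounded and uniformly continuous for the distance $\mathrm{Var}(f-f')^{1/2}$. That distance is at most $\|f-f'\|$, so the paths are also continuous for $\|\cdot\|$.

The assumptions of [4] are the following.

- **B1.** $\widehat H$ and $H^*$ belong to a Donsker class $\mathcal F$.
- **B2.** $\|\widehat H-H^*\|\overset{P}{\longrightarrow}0$.
- **B3.** $\|H^*\|<\infty$.
- **B4.** $p^*=p$ or $h^*=h$.

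Because $1/\widehat\tau$ is unbounded, we require $\widehat H\in\mathcal F$ only with probability tending to one. We disregard the event that this fails or that $\widehat\tau=0$, which affects no limit in probability.

**Theorem 1** (Theorem 3 of [4], with the remainder bound corrected). *Under B1–B4:*

1. *(Consistency)* $\widehat\psi_{DR}\overset{P}{\longrightarrow}\psi$.
2. *(Asymptotic representation)*
$$
\sqrt n(\widehat\psi_{DR}-\psi)=\mathbb G_nH^*+Re+o_P(1), \tag{3}
$$
*where $Re=\sqrt n(P\widehat H-\psi)$ is exactly $Re_1+Re_2$, with*
$$
Re_1=\frac{\sqrt n}{\widehat\tau}\,P\!\left[\frac{(\widehat p-p)(\widehat h-h)}{\widehat p}\right],\qquad
Re_2=-\frac{\sqrt n}{\widehat\tau}\,\psi\,(\widehat\tau-\tau_0). \tag{4}
$$
*Moreover,*
$$
|Re_1|\le\frac{\sqrt n}{\widehat\tau}\,\|\widehat h-h\|\,\left\|\frac{\widehat p-p}{\widehat p}\right\|. \tag{5}
$$
*In particular, if $\widehat p$ is bounded away from zero, or more generally if $\sup_x 1/\widehat p(x)=O_P(1)$, then*
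$$
|Re_1|\le\sqrt n\;O_P\big(\|\widehat h-h\|\,\|\widehat p-p\|\big). \tag{6}
$$

**Relation to the printed statement:** Part 1, the representation (3), and the definition of $Re$ are those of [4]. In place of (4)–(6), that paper asserts
$$
Re\le\sqrt n\;O_P\big(\|\widehat h-h\|^2\,\|\widehat p-p\|^2\big). \tag{7}
$$
Section 4 shows that (7) needs three repairs.

- The term $Re_2$ must be kept. It is lost in [4] when $\widehat\tau$ is replaced by $\tau_0$ inside $Re$.
- The norms must not be squared. This appears to be a misprint, since the preceding line of the proof in [4] has first powers.
- The denominator $\widehat p$ must be kept or bounded below. In [4], such a bound appears only among the sufficient conditions for B1.

Nothing valid is lost by these repairs, because (4) is an equality that holds under B1–B4 alone.

**Consequences for inference:** Since $\sqrt n(\widehat\tau-\tau_0)=\mathbb G_n(1-D)$, we have $Re_2=O_P(1)$. When (6) applies, the estimator is therefore $\sqrt n$-consistent if $\|\widehat h-h\|\,\|\widehat p-p\|=O_P(n^{-1/2})$. This is the rate double robustness claimed in [4]. If the product is $o_P(n^{-1/2})$, then
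$$
\sqrt n(\widehat\psi_{DR}-\psi)=\mathbb G_n\!\left[H^*-\frac{(1-D)\psi}{\tau_0}\right]+o_P(1),
$$
and the estimator is asymptotically normal.

When both models are correct, the function in brackets is the efficient influence function derived in [4, Appendix A.1]. The same centering appears in [7, 8]. In that case $(1-D)\psi/\tau_0=\mathrm E[H^*\mid D]$, so the limiting variance is $\mathrm{Var}[H^*]-\psi^2(1-\tau_0)/\tau_0$, rather than $\mathrm{Var}[H^*]$.

## 4 Examples showing that the corrections are needed

### 4.1 Setup

Let $X$, $D$, and $Y$ be independent, with $X$ uniform on $(0,1)$ and $D$ and $Y$ Bernoulli$(1/2)$. Evaluate the model $g\equiv1/2$ with the Brier loss. Then A1 and A2 hold, $L=h=\psi=1/4$, and $p=\tau_0=1/2$.

For $n\ge64$, take $\widehat p=u_n$ and $\widehat h=1/4+v_n$ on $\{X\le t_n\}$, and give both functions their true values elsewhere. Then
$$
Re_1=\frac{\sqrt n\,t_nv_n(u_n-1/2)}{\widehat\tau\,u_n},\qquad \|\widehat h-h\|\,\|\widehat p-p\|=t_n\,|v_n(u_n-1/2)|.
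$$
Table 1 lists three choices of the constants.

**Table 1.** The three examples. The symbol $\sim$ means that the ratio tends to one in probability.

| Example | $t_n$ | $u_n$ | $v_n$ | $Re_1$ | $\Vert\widehat h-h\Vert\,\Vert\widehat p-p\Vert$ |
|---|---|---|---|---|---|
| 1 | $1$ | $1/2$ | $0$ | $0$ | $0$ |
| 2 | $1$ | $1/2+n^{-1/5}$ | $n^{-1/5}$ | $\sim4n^{1/10}$ | $n^{-2/5}$ |
| 3 | $n^{-1/3}$ | $n^{-1/3}$ | $-n^{-1/3}$ | $\sim n^{1/6}$ | $\sim n^{-2/3}/2$ |

In each example $p^*=p$, $h^*=h$, and $H^*=(1-D)/2$, so B3 and B4 hold. Also,
$$
\widehat\tau\widehat H=\frac{1-D}{4}+v_n\Big(1-\frac D{u_n}\Big)I(X\le t_n).
$$
The last term has norm at most $|v_n|\sqrt{t_n}/u_n\to0$, and $\widehat\tau\to1/2$ almost surely. This gives B2.

Once $\widehat\tau\ge1/4$, both $\widehat H$ and $H^*$ lie in
$$
\big\{a(1-D)+(b+cD)I(X\le t):\ |a|,|b|,|c|\le4,\ 0\le t\le1\big\}.
$$
Placing a grid on the four parameters shows that the $L_2(P)$ bracketing numbers of this class grow polynomially. A class with finite bracketing entropy integral is Donsker [12, Theorem 19.5], so B1 holds.

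### 4.2 Results

The representation (3) determines $Re$ up to $o_P(1)$. The following failures therefore persist under any other definition of the remainder.

**The term $Re_2$ cannot be dropped:** In Example 1, $\widehat\psi_{DR}=\psi$ exactly, while $\mathbb G_nH^*$ converges in law to $N(0,1/16)$. By (3), $Re$ has the same limit law. But (7) asserts $Re\le0$.

**The norms cannot be squared:** In Example 2, $\widehat p\ge1/2$, and both $Re_1$ and $Re$ tend to $+\infty$ in probability. The right side of (7) is $O_P(n^{-3/10})$. This example also attains the order in (6).

**The denominator cannot be ignored:** In Example 3, $Re_1$ and $Re$ again tend to $+\infty$ in probability, although $\sqrt n\,\|\widehat h-h\|\,\|\widehat p-p\|\to0$. Thus B1–B4 alone do not imply (6).

## 5 Discussion

Model double robustness, rate double robustness, and the effect of the random target sample size all come from identity (8) below. The Donsker assumption enters once, to replace $\mathbb G_n\widehat H$ by $\mathbb G_nH^*$.

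The qualitative conclusions of [4] stand. The correction that matters in practice concerns the variance. With random sample sizes, correct models, and negligible $Re_1$, the quantity $\mathrm{Var}[H^*]$ overstates the limiting variance whenever $\psi\ne0$. If only one model is correct, $Re_1$ need not be negligible, and the limit law depends on how that model was fitted.

## Appendix A. Proof of Theorem 1

**The remainder.** Fix any $p',h',\tau$ for which $H=H(p',h',\tau)$ is integrable. Since $\mathrm E[D\mid X]=p$ and $\mathrm E[DL\mid X]=ph$,
$$
\tau\,\mathrm E[H\mid X]=(1-p)h'+\frac{p(1-p')}{p'}(h-h')=(1-p)h+\frac{(p'-p)(h'-h)}{p'}.
$$
The last term is integrable because $H$ and $(1-p)h$ are. By (1),
$$
\tau\,PH=\tau_0\psi+P\!\left[\frac{(p'-p)(h'-h)}{p'}\right]. \tag{8}
$$
By B1, this applies to $H^*$ and to each realization of $\widehat H$. For $H^*$ it gives $PH^*=\psi$, by B4. For $\widehat H$ it gives (4). The Cauchy–Schwarz inequality gives (5), and (6) follows because $\widehat\tau\overset{P}{\to}\tau_0>0$.

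**Asymptotic representation.** By the definitions, $\sqrt n(\widehat\psi_{DR}-\psi)=\mathbb G_n\widehat H+Re$. For $\delta>0$, the function
$$
\omega_\delta(z)=\min\Big\{1,\ \sup_{f\in\mathcal F,\ \|f-H^*\|\le\delta}|z(f)-z(H^*)|\Big\}
$$
is bounded and 2-Lipschitz on $\ell^\infty(\mathcal F)$. By B2 and (2),
$$
\mathrm E\big[\min\{1,|\mathbb G_n\widehat H-\mathbb G_nH^*|\}\big]\le\Pr\big[\|\widehat H-H^*\|>\delta\big]+\mathrm E[\omega_\delta(\mathbb G_n)]\longrightarrow \mathrm E[\omega_\delta(\mathbb G)]. \tag{9}
$$
The paths of $\mathbb G$ are continuous at $H^*$, so $\mathrm E[\omega_\delta(\mathbb G)]\to0$ as $\delta\downarrow0$, by bounded convergence. Hence $\mathbb G_n\widehat H=\mathbb G_nH^*+o_P(1)$, which proves (3).

**Consistency.** Divide (3) by $\sqrt n$. The first term on the right then has second moment at most $\|H^*\|^2/n$, which tends to zero by B3. The second equals $P(\widehat H-H^*)$, whose absolute value is at most $\|\widehat H-H^*\|=o_P(1)$ by B2. $\qquad\blacksquare$

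## Appendix B. Additional results

Neither of the following variants is needed for Appendix A.

**Fixed sample sizes.** Suppose that the two populations are sampled independently, with nonrandom sizes $n\tau_0$ and $n(1-\tau_0)$. Let $P$ be the corresponding mixture, and let $\mathcal F$ be Donsker for each population. Then
$$
\mathbb G_n=\sqrt{\tau_0}\,\mathbb G_n^{(0)}+\sqrt{1-\tau_0}\,\mathbb G_n^{(1)},
$$
where $\mathbb G_n^{(d)}$ is the empirical process of the sample with $D=d$. Assumption B2 implies its counterpart in each population, so (9) applies to each summand. The rest of Appendix A is unchanged, and Theorem 1 holds. Here $\widehat\tau=\tau_0$, so $Re_2=0$ and the bounds (5) and (6) apply to $Re$ itself.

**Donsker classes defined by a tight limit.** Some texts require only that $\mathbb G$ in (2) be tight, and derive path continuity as a theorem. That theorem can also be avoided. We replace (9) by the following argument, which uses the finite partitions familiar from [12, Theorem 18.14].

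Fix $\varepsilon>0$. By tightness, finitely many open $\varepsilon$-balls in $\ell^\infty(\mathcal F)$, with centers $z_1,\dots,z_m$, together contain $\mathbb G$ with probability greater than $1-\varepsilon$. By the portmanteau theorem, for large $n$ the process $\mathbb G_n$ falls outside their union with probability at most $\varepsilon$.

Partition $\mathcal F$ by the value of $(\lfloor z_j(f)/\varepsilon\rfloor)_{j\le m}$. This gives finitely many cells, say $k$. When $\mathbb G_n$ lies in one of the balls, it varies by at most $3\varepsilon$ on each cell.

By B2, with probability tending to one, $\widehat H$ lies in a cell at distance zero from $H^*$. From each such cell choose a fixed $f$ with $\|f-H^*\|^2\le\varepsilon^3/k$. By Chebyshev's inequality, the probability that $|\mathbb G_n(f-H^*)|>\varepsilon$ for some chosen $f$ is at most $\varepsilon$. Therefore
$$
\limsup_{n\to\infty}\Pr\big[|\mathbb G_n\widehat H-\mathbb G_nH^*|>4\varepsilon\big]\le2\varepsilon .
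$$
Since $\varepsilon$ was arbitrary, $\mathbb G_n\widehat H=\mathbb G_nH^*+o_P(1)$. $\qquad\blacksquare$
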